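# The Price of the Additive Term in Quantile Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds that hold for every effective number of experts $1/\epsilon$ typically have the form $a\sqrt{T\ln(1/\epsilon)}+b\sqrt T$, so they allow Learner to fall behind even the worst expert. We find what it costs to prevent this. When the horizon $T$ is known, the additive term can be removed, but the optimal leading constant doubles. We determine the whole trade-off up to $O(\sqrt T)$. When the horizon is unknown, the term cannot be removed: a Learner who is never behind the worst expert can be forced to suffer quantile regret asymptotic to $(1-\epsilon)\sqrt{2T\ln\ln T}$, and this coefficient is exact.

## 1 INTRODUCTION

In decision-theoretic online learning (DTOL; Freund and Schapire, 1997), Learner repeatedly spreads a unit of weight over $N$ actions, observes their losses, and pays the weighted average. His regret to an action is the amount by which his total loss exceeds that of the action. The framework covers prediction with expert advice for bounded convex losses (see Cesa-Bianchi and Lugosi, 2006).

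Chaudhuri et al. (2009) proposed to study the regret $R_T^\epsilon$ to the best $\epsilon$-fraction of the actions, with $1/\epsilon$ serving as the effective number of actions. Chernov and Vovk (2010, Theorem 3) eliminated the nominal number $N$ by achieving

$$R_T^\epsilon\le 2\sqrt{T\ln\frac1\epsilon}+7\sqrt T \qquad (1)$$

for all $T$ and $\epsilon$.

Later work improved the constants in (1). Our question is whether the second term has to be there. At $\epsilon=1$ the effective number of actions is one, and in a game with one action there is no regret. But $R_T^1$ is the regret to the *worst* action, and (1) permits Learner to finish $7\sqrt T$ behind all of the actions.

Suppose that $T$ is known and Learner must guarantee $R_T^1\le b\sqrt T$, where $b\in[0,1]$. Our main result (Theorem 3) says that, for large $T$, the best bound on $R^\epsilon_T$ that does not depend on $N$ is

$$\sqrt{\frac T2\ln\frac1\epsilon}+\sqrt{\frac T2\ln\frac1{\max(\epsilon,b)}}\ \pm\ O(\sqrt T). \qquad (2)$$

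The constants in the last term are absolute, and one strategy attains (2) for all $\epsilon$. The first term is the classical optimal regret for $1/\epsilon$ actions. The second is the price of a small additive term. For $b=0$ it equals the first.

For $b=0$ we are more precise. No bound can be asymptotically below $\sqrt T$ times the upper $\epsilon$-quantile of the half-normal distribution (Theorem 1). An explicit algorithm matches this both as $\epsilon\to0$ and as $\epsilon\to1$. With another choice of its parameter, it achieves (1) with the term $7\sqrt T$ deleted (Theorem 2).

If $T$ is unknown, as it is in (1), the deletion is impossible whatever the leading constant. The optimal growth rate of the regret then becomes $(1-\epsilon)\sqrt{2T\ln\ln T}$ (Theorem 4).

All the lower bounds come from one observation. When the actions are tied, Learner can be sure of putting only weight $\epsilon$ on the $\epsilon$-fraction that is about to take the lead. The margin he earns over the worst action at that step is all he can later risk in following the leaders.

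Section 2 fixes the notation. Section 3 contains the bounds, and Subsection 3.4 compares them with earlier results. The technical lemmas about potentials and martingales are collected in Section 4.

## 2 NOTATION AND SETUP

We write $\Delta_N$ for the probability simplex in $\mathbb R^N$, $\vec 1$ for the all-ones vector, and $x_+$ for $\max(x,0)$.

---
**Protocol 1** DTOL in terms of regrets

$\vec R_0:=\vec 0$.
**for** $t=1,2,\ldots$ **do**
&emsp;Learner chooses $\vec\gamma_t\in\Delta_N$.
&emsp;Reality chooses losses $\vec\omega_t\in[0,1]^N$.
&emsp;$R_{t,n}:=R_{t-1,n}+\vec\gamma_t\cdot\vec\omega_t-\omega_{t,n}$ for every $n$.
**end for**

---

The actions have positive weights $p_n$ summing to one. For $\epsilon\in(0,1]$ put

$$Q_\epsilon(\vec x)=\max\Big\{q:\sum_{n:\,x_n\ge q}p_n\ge\epsilon\Big\},\qquad R_t^\epsilon=Q_\epsilon(\vec R_t).$$

A strategy *guarantees* an inequality if it holds for all moves of Reality. Our upper bounds hold for every finite $N$ and all weights. By the reduction in Section 2 of Chernov and Vovk (2010), they also hold for finitely many experts in a bounded convex game. Our lower bounds use equal weights and losses in $\{0,1\}$.

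Let $S_t$ be the simple symmetric random walk and $a_t=\mathrm E|S_t|$, so that $a_t\sim\sqrt{2t/\pi}$. Let $S_t^\circ$ be the walk started at $S_1^\circ=1$ and stopped at zero. The ballot theorem (Feller, 1968, Chapter III) gives, for $k\ge1$,

$$\mathrm P(S_t^\circ=k)=\frac kt\,\mathrm P(|S_t|=k). \qquad (3)$$

In particular, $a_t/t=\mathrm P(S_t^\circ>0)$ is non-increasing in $t$.

Hoeffding's lemma states that a centred random variable $\xi$ with values in an interval of length $d$ satisfies $\mathrm Ee^{\eta\xi}\le e^{\eta^2d^2/8}$. Consequently, if $M_0=0$ and each increment of a martingale $M$ lies, given the past, in an interval of length $d$, then for $s\ge0$

$$\mathrm P\Big(\max_{t\le T}M_t>sd\sqrt T/2\Big)\le e^{-s^2/2}. \qquad (4)$$

## 3 ALGORITHM AND BOUNDS

We treat in turn a vanishing additive term, a small one, and an unknown horizon.

### 3.1 NO ADDITIVE TERM

First we describe two moves of Reality used in all the lower bounds. Fix $m=k/N$ with $1\le k<N$. There will be $k$ *leaders* with a common cumulative loss and $N-k$ *followers*, whose common cumulative loss is larger by an integer $Y_t\ge0$. Let $K_t=-R_t^1$ be Learner's margin over the followers. Then $R_t^m=Y_t-K_t$.

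* **Launch**, available when $Y_{t-1}=0$. The $k$ actions with the smallest $\gamma_{t,n}$ become the leaders. They lose 0 and the others lose 1. Then $Y_t=1$ and $K_t\le K_{t-1}+m$.
* **Toss**, available when $Y_{t-1}\ge1$. Reality picks a sign $\sigma_t$. The leaders lose $(1-\sigma_t)/2$ and the followers lose $(1+\sigma_t)/2$. Then $Y_t=Y_{t-1}+\sigma_t$ and $K_t=K_{t-1}+g_t\sigma_t$, where $g_t$ is Learner's total weight on the leaders.

Define $z_\epsilon$ by $\mathrm P(|Z|>z_\epsilon)=\epsilon$, where $Z$ is standard normal.

**Theorem 1.** *Let the weights be equal and $\epsilon=k/N<1$. If a strategy guarantees $R_T^1\le0$ and $R_T^\epsilon\le B$, then*

$$\mathrm P(|S_{T-1}+U|>B)\le\epsilon\qquad\text{and}\qquad B\ge(1-\epsilon)\frac T{a_T}, \qquad (5)$$

*where $U$ is uniform on $[-1,1]$ and independent of the walk. In particular, $B\ge(z_\epsilon-o(1))\sqrt T$ as $T\to\infty$.*

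*Proof.* Zero losses show that $B\ge0$. Reality launches with $m=\epsilon$, tosses fair signs while $Y_t>0$, and gives zero losses afterwards. Then $Y_T$ is distributed as $S_T^\circ$, and $\mathrm EK_T=K_1\le\epsilon$. The two guarantees say that $K_T\ge(Y_T-B)_+$. Hence

$$\epsilon\ge\mathrm E(S_T^\circ-B)_+\ge 1-Ba_T/T,$$

which is the second claim.

Let $f$ be the odd function equal to $(y-B)_+$ for $y\ge0$. By symmetry, the paths of $1+S$ that visit zero contribute nothing to $\mathrm Ef(1+S_{T-1})$. Therefore

$$\mathrm E(S_T^\circ-B)_+=\mathrm Ef(1+S_{T-1})=\tfrac12\mathrm E\big[f(S_{T-1}+1)-f(S_{T-1}-1)\big]=\mathrm Ef'(S_{T-1}+U).$$

The last expression is the probability in (5). The asymptotic statement follows from the central limit theorem. □

The algorithm that approaches this bound has as its parameter a convex function $H$ on $[0,\infty)$, with $H(0)=0$ and $H>0$ elsewhere. Define potentials on the integers by

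$$u_T(k)=\begin{cases}-1,&k<0,\\ H(k),&k\ge0,\end{cases}\qquad u_{t-1}(k)=\begin{cases}0,&k=0,\\ \frac12\big(u_t(k-1)+u_t(k+1)\big),&k\ne0,\end{cases}$$

and extend them to $\mathbb R$ by linear interpolation. Put $c_t(k)=(u_t(k-1)-2u_t(k)+u_t(k+1))_+$. For $r=k+\theta$, with $k$ an integer and $0\le\theta<1$, put

$$w_t(r)=u_t(k+1)-u_t(k)-\frac{1-\theta}2c_t(k)+\frac\theta2c_t(k+1).$$

---
**Algorithm 1** Potential pinned at zero

1: **for** $t=1,\ldots,T$ **do**
2: &emsp;Compute $v_n:=p_nw_t(R_{t-1,n})$ for every $n$.
3: &emsp;Play $\vec\gamma_t:=\vec v/\sum_nv_n$, or $\vec\gamma_t:=\vec p$ if $\vec v=\vec0$.
4: **end for**

---

This is a drifting-game strategy (Schapire, 2001), of the kind Luo and Schapire (2014) applied to quantile regret. The new feature is that the potential stays equal to zero at the origin.

**Theorem 2.** *Let $T$ be known. The following bounds hold for all $t\le T$ and all $\epsilon\in(0,1]$.*

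*(a) With $H(r)=e^{r^2/(4T)}-1$, Algorithm 1 guarantees*

$$R_t^\epsilon\le2\sqrt{T\ln\frac1\epsilon}. \qquad (6)$$

*(b) For every $\kappa\in[0,1)$ there is an $H$ with which it guarantees*

$$R_t^\epsilon\le\frac{1-\epsilon}{(1-\kappa)\epsilon}\cdot\frac T{a_T} \qquad (7)$$

*and, if $\kappa>0$, also*

$$R_t^\epsilon\le\sqrt{T\Big(2\ln\frac1\epsilon+3\ln\ln\frac3\epsilon+C_\kappa\Big)}, \qquad (8)$$

*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Let $J_s=\mathrm E[|S_s|H(|S_s|)]$. By Lemma 5, if $J_s\le a_s$ for all $s\le T$, then

$$H(R_t^\epsilon)\le\frac{1-\epsilon}\epsilon\qquad\text{whenever }R_t^\epsilon>0. \qquad (9)$$

In both parts, the odd extension $f$ of $H$ has a convex derivative. Lemma 6 then gives $J_s\le s\,\mathrm Ef'(S_s)$.

(a) Here $f'(x)=|x|(H(|x|)+1)/(2T)$. Thus $J_s\le(J_s+a_s)/2$, that is, $J_s\le a_s$. Now (9) gives (6).

(b) Let the probability measure $\nu$ have mass $1-\kappa$ at zero and density $\kappa(1+\eta)^{-2}$ on $(0,\infty)$. Take

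$$H(r)=\frac{a_T}{\sqrt T}\int\frac{\sinh(\eta r/\sqrt T)}\eta\,e^{-\eta^2/2}\,\nu(d\eta),$$

where the integrand at $\eta=0$ is $r/\sqrt T$. Since $\mathrm E\cosh(\eta S_s/\sqrt T)\le e^{\eta^2/2}$, we have $J_s\le sa_T/T\le a_s$. The atom gives $H(r)\ge(1-\kappa)ra_T/T$, and (7) follows.

Suppose that $\kappa>0$ and $y=R_t^\epsilon/\sqrt T\ge2$. Integrating only over $\eta\in[y-1,y]$ gives $H(R_t^\epsilon)\ge c\kappa e^{y^2/2}/y^3$ with an absolute $c>0$. So $y^2\le2\ln(1/\epsilon)+3\ln y^2+O_\kappa(1)$. This first implies $y^2=O_\kappa(\ln(3/\epsilon))$, and then (8). □

For $\kappa=0$, the bounds (5) and (7) differ only by the factor $1/\epsilon$, for every $T$. At the other end, $z_\epsilon^2=2\ln(1/\epsilon)-\ln\ln(1/\epsilon)+O(1)$. Hence the difference between (8) and $z_\epsilon\sqrt T$, measured in units of $\sqrt T$, tends to zero as $\epsilon\to0$.

**Remark 1.** The order $(1-\epsilon)\sqrt T$ near $\epsilon=1$ cannot be improved even if the requirement $R_T^1\le0$ is dropped. Let Reality launch at every tie and toss fair signs otherwise. Then $Y_t$ is distributed as $|S_t|$, and $K_t-\epsilon Y_t$ is a supermartingale. Thus every strategy has $\mathrm ER_T^\epsilon\ge(1-\epsilon)a_T$.

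**Remark 2.** Chernov and Vovk (2010, Remark 2) extend (1) to arbitrary mixtures of actions, with relative entropy in place of $\ln(1/\epsilon)$. Bound (6) has no such extension. Zero regret to the mixture $\vec p$ forces $\vec\gamma_t=\vec p$ throughout, since Reality can punish the first deviation and then give zero losses. That strategy has linear regret.

### 3.2 A SMALL ADDITIVE TERM

For $\epsilon\in(0,1]$ and $b\in[0,1]$, let

$$F(\epsilon,b)=\sqrt{\frac12\ln\frac1\epsilon}+\sqrt{\frac12\ln\frac1{\max(\epsilon,b)}}.$$

**Theorem 3.** *Let $b\in[0,1]$.*

*(a) For every $T$ there is a strategy that guarantees, for all $\epsilon\in(0,1]$,*

$$R_T^\epsilon\le\big(F(\epsilon,b)+20(1-\epsilon)+b\big)\sqrt T. \qquad (10)$$

*In particular, it guarantees $R_T^1\le b\sqrt T$.*

*(b) For every $\epsilon\in(0,1]$ and all sufficiently large $T$, there is an $N$ with the following property. Against any strategy for $N$ equally weighted actions that guarantees $R_T^1\le b\sqrt T$, Reality can force*

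$$R_T^\epsilon\ge\big(F(\epsilon,b)-45\big)\sqrt T.$$

*Proof.* (a) Let $B(\epsilon)$ be the right-hand side of (10), and let $\Psi_T(\vec x)=\sup_\epsilon(Q_\epsilon(\vec x)-B(\epsilon))$. Lemma 8 verifies the hypothesis of Lemma 7 for this function. Lemma 7 provides the strategy.

(b) Write $F=F(\epsilon,b)$. If $F\le45$, zero losses suffice, so assume $F>45$. Then $\epsilon<e^{-17}$, and we can choose a rational $m\in[e^8\epsilon,e^{-8}]$ within a factor $e^9$ of $\max(\epsilon,b)$. Define $\alpha,\beta\ge0$ by

$$m=e^{-(\beta+4)^2/2},\qquad \epsilon/m=e^{-(\alpha+4)^2/2}.$$

We have

$$\sqrt{2\ln\frac1\epsilon}\le\sqrt{\alpha^2+\beta^2}+4\sqrt2,\qquad \sqrt{2\ln\frac1{\max(\epsilon,b)}}\le\beta+4+\sqrt{18}.$$

The supremum over $\theta\in(0,1)$ of

$$v=\theta\beta+\alpha\sqrt{\theta(1-\theta)}$$

is $(\beta+\sqrt{\alpha^2+\beta^2})/2$, which is at least $F-7$. Fix a rational $\theta$ with $v\ge F-8$.

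Put $h=\lceil2\sqrt T/v\rceil$ and $M=T-2h^2$. For large $T$ we have $h\le\sqrt T$ and $M\ge(1-9/v^2)T$. Choose $N$ so that $mN$ is an integer divisible by the $M$th power of the denominator of $\theta$. Note that $K_t+b\sqrt T\ge0$ at every step $t\le T$, since Reality can give zero losses from then on.

*The first $2h^2$ steps.* Let Reality launch $mN$ leaders at every tie and toss fair signs otherwise, giving zero losses once $Y_t=h$. The process $K_t-mY_t$ is a supermartingale, so $\mathrm EK_{2h^2}\le mh$. The expected time for $|S_t|$ to reach $h$ is $h^2$, so $Y_{2h^2}=h$ with probability at least $1/2$. Hence some choice of signs gives $Y_{2h^2}=h$ and

$$K_{2h^2}+b\sqrt T\le2(mh+b\sqrt T)\le2(1+e^9)m\sqrt T. \qquad (11)$$

Reality plays these signs.

*The last $M$ steps.* Label the leaders by sequences $\xi\in\{0,1\}^M$, with frequencies exactly those of $M$ independent Bernoulli$(\theta)$ variables. At the $t$th of these steps Reality picks a sign $\sigma_t$. A leader loses $(1-\sigma_t)/2$ if its label has $\xi_t=1$ and it is still strictly ahead of the followers. Every other action loses $(1+\sigma_t)/2$.

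The followers remain the worst actions. The lead of an action labelled $\xi$ is $h+\sum_{s\le t}\sigma_s\xi_s$ until this reaches zero. Under fair signs, $K+b\sqrt T$ is a non-negative martingale.

Lemma 10 gives a set $\Sigma$ of sign sequences of probability at least $e^7m/2$. On each of them, at least the fraction $\epsilon/m$ of the leaders finish with a lead of at least $(v-4)\sqrt M\ge(v-5)\sqrt T$. By (11), some sequence in $\Sigma$ has

$$K_T\le4e^{-7}(1+e^9)\sqrt T<30\sqrt T.$$

On this sequence $R_T^\epsilon\ge(v-35)\sqrt T\ge(F-45)\sqrt T$. □

### 3.3 UNKNOWN HORIZON

Put $\Lambda_t=\sqrt{2t\ln\ln(t+2)}$.

**Theorem 4.** *(a) Let the weights be equal and $\epsilon=k/N<1$. Against any strategy that guarantees $R_T^1\le0$ for all $T$, Reality can force*

$$\limsup_{T\to\infty}\frac{R_T^\epsilon}{\Lambda_T}\ge1-\epsilon.$$

*(b) For every $\kappa\in(0,1]$ there is a strategy that guarantees, for all $T$ and all $\epsilon\in(0,1)$,*

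$$R_T^1\le0\qquad\text{and}\qquad R_T^\epsilon\le(1-\epsilon+3\kappa)\Lambda_T+C_{\epsilon,\kappa}\sqrt T.$$

*The constant $C_{\epsilon,\kappa}$ depends neither on $N$ nor on the weights.*

*Proof.* (a) Reality launches once with $m=\epsilon$ and then tosses biased signs. When the lead is $y$, the sign is $+1$ with probability $(y+1)/(2y)$. The lead never returns to zero.

Let $K$ be the current margin and $g$ Learner's weight on the leaders. Both $K+g$ and $K-g$ are non-negative, because the guarantee covers both signs. The conditional expectation of the next value of $K_t/Y_t$ is

$$\frac{K+g}{2y}+\frac{K-g}{2y}\mathbf 1_{\{y>1\}}\le\frac Ky.$$

So $K_t/Y_t$ is a non-negative supermartingale starting from at most $\epsilon$. It converges almost surely, and by Fatou's lemma its limit is at most $\epsilon$ with positive probability.

Each step of $Y$ is upward with probability at least $1/2$, so $Y$ can be coupled to lie above a simple random walk. The law of the iterated logarithm gives $\limsup Y_T/\Lambda_T\ge1$ almost surely. It remains to write $R_T^\epsilon=Y_T(1-K_T/Y_T)$.

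(b) We use the notation of Subsections 4.2 and 4.3. Lemma 9, with parameters $(1/2,1,1/2)$, gives a sequence $h_t=\Lambda_t+C\sqrt t$ such that

$$\mathrm E\min\big(D(\vec X_\tau),h_\tau\big)\ge\tfrac12\,\mathrm ED(\vec X_\tau). \qquad (12)$$

Here we used $D\le A_{1/2}$ from (16).

Enumerate the rationals in $(0,1)$ as $\epsilon_1,\epsilon_2,\ldots$. Let $B_{i,t}=(1+\kappa)(1-\epsilon_i)\Lambda_t+C_i\sqrt t$ be given by Lemma 9 with parameters $(\epsilon_i,\kappa,\kappa2^{-i-1})$. Define

$$\Psi_t(\vec x)=\max\Big\{\min_nx_n,\ \sup_i\big(Q_{\epsilon_i}(\vec x)-B_{i,t}-\kappa h_t\big)\Big\}.$$

When $\vec p\cdot\vec x=0$ we have $\min_nx_n\le-D(\vec x)$, and so

$$\Psi_t(\vec x)\le-\kappa\min(D(\vec x),h_t)+\sum_i\big(A_{\epsilon_i}(\vec x)-B_{i,t}\big)_+.$$

By (12) and Lemma 9, $\mathrm E\Psi_\tau(\vec X_\tau)\le0$. Lemma 7 gives a strategy with $\Psi_T(\vec R_T)\le0$ for all $T$. For an arbitrary $\epsilon$, use a rational $\epsilon_i\in(\epsilon-\kappa,\epsilon]$. □

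### 3.4 DISCUSSION OF BOUNDS

Several bounds of the form (1) are known. Orabona and Pál (2016) achieve $\sqrt{3T(3+\ln(1/\epsilon))}$ for known $T$. Negrea et al. (2021) achieve $2\sqrt{(T+1)(1+\ln(1/\epsilon))}+\sqrt{8T}$. Harvey et al. (2022) and Zhang et al. (2022) reduce the leading constant to $\sqrt2$ for unknown $T$. Koolen and van Erven (2015) and Freund et al. (2026) replace $T$ by a variance. None of these bounds vanishes at $\epsilon=1$. Exponential weights tuned to one value of $\epsilon$ need no additive term for that value, but can lose order $\sqrt T$ to every action.

The known lower bound (Negrea et al., 2021) has leading term $\sqrt{(T/2)\ln(1/\epsilon)}$. This is the case $b=1$ of Theorem 3(b), and for small $b$ our bound is up to twice as large. Chernov and Vovk (2010) point out that their Theorem 1, with regret $\sqrt{2T\ln N}$, is a factor of two from optimal. By our Theorems 1 and 2, $\sqrt{2T\ln N}$ is asymptotically the optimal regret to the best action once Learner may not lose to the worst.

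The closest earlier work is Even-Dar et al. (2008), who compare the regrets to the best, the average and the worst action. They avoid regret to the worst action by playing the uniform mixture until a margin has accumulated. The resulting regret to the best action is $\sqrt T$ times a factor polynomial in $N$. We also use the margin of the mixture over the worst action, in Lemmas 8 and 9.

Kapralov and Panigrahy (2011) and Koolen (2013) study small regret to one *prescribed* action. There, regret $b\sqrt T$ to that action costs order $\sqrt{T\ln(1/b)}$ to the others, which is unbounded in units of $\sqrt T$ as $b\to0$. In (2) the cost stops growing when $b$ falls below $\epsilon$. The use of fair signs in such lower bounds goes back to Cover (1965).

For ordinary regret, ignorance of the horizon costs little. It costs a constant factor for two actions (Harvey et al., 2020), and nothing to leading order for many actions, by an algorithm of Cai et al. described in Calder and Drenska (2026). Theorems 2 and 4 show that without the additive term it costs an unbounded factor, already for $N=2$. Thus the iterated logarithm that appears in Theorem 2 of Chernov and Vovk (2010), and is absent from their Theorem 3, can be avoided only by allowing regret to the worst action.

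Some questions remain. For known $T$, the least $a$ for which $a\sqrt{T\ln(1/\epsilon)}$ is achievable for all $\epsilon$ lies in $[\sqrt2,2]$, and we have not found it. We do not know whether $z_\epsilon$ is the exact constant for each fixed $\epsilon$. Finally, the strategies in Theorems 3(a) and 4(b) come from a minimax argument, and we make no claim about their efficiency.

## 4 POTENTIALS AND MARTINGALES

This section proves the lemmas used above.

### 4.1 POTENTIALS PINNED AT ZERO

**Lemma 5.** *If $\mathrm E[|S_s|H(|S_s|)]\le a_s$ for $s=1,\ldots,T$, then $w_t\ge0$, and Algorithm 1 guarantees (9) for all $t\le T$ and all $\epsilon$.*

*Proof.* The value $u_t(k)$ is the expectation of $u_T$ after $T-t$ steps of a walk started at $k$ and stopped at zero. Driving the walks from all starting points by the same signs shows that $u_t$ is non-decreasing. Hence $c_t(k)\le u_t(k+1)-u_t(k)$, and $w_t\ge0$.

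The function $u_T$ is convex on each side of zero, so Jensen's inequality gives $u_{t-1}\ge u_t$. Therefore the second difference of $u_t$ at any $k\ne0$ is non-negative. At $k=0$ it equals

$$u_t(1)+u_t(-1)=\mathrm E\big[(H(S_s^\circ)-1)\mathbf 1_{\{S_s^\circ>0\}}\big],\qquad s=T-t+1,$$

which is non-positive by (3) and the hypothesis. So for all integers $k$,

$$u_{t-1}(k)=u_t(k)+c_t(k)/2. \qquad (13)$$

Let $r=k+\theta$ and $|\xi|\le1$. Let $\ell$ be the affine function agreeing with $u_t$ on $[k,k+1]$. Then

$$u_t(r+\xi)\le\ell(r+\xi)+c_t(k)(-\theta-\xi)_++c_t(k+1)(\theta-1+\xi)_+.$$

The two positive parts are at most $(1-\theta)(1-\xi)/2$ and $\theta(1+\xi)/2$, respectively. With (13), this gives

$$u_t(r+\xi)\le u_{t-1}(r)+w_t(r)\xi.$$

Apply this with $r=R_{t-1,n}$ and $\xi=\vec\gamma_t\cdot\vec\omega_t-\omega_{t,n}$, and average with weights $p_n$. The linear terms cancel by the choice of $\vec\gamma_t$. By induction, $\sum_np_nu_t(R_{t,n})\le u_0(0)=0$.

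Finally, $u_t\ge-1$ everywhere, and $u_t\ge u_T\ge H$ on $[0,\infty)$ by the convexity of $H$. If $R_t^\epsilon>0$, the sum is therefore at least $\epsilon H(R_t^\epsilon)-(1-\epsilon)$. □

**Lemma 6.** *If $f$ has a convex derivative, then $\mathrm E[S_sf(S_s)]\le s\,\mathrm Ef'(S_s)$.*

*Proof.* The steps of the walk are exchangeable, so

$$\mathrm E[S_sf(S_s)]=\frac s2\,\mathrm E\big[f(S_{s-1}+1)-f(S_{s-1}-1)\big].$$

The average of the convex function $f'$ over $[x-1,x+1]$ is at most the average of its values at the two endpoints. □

### 4.2 A MINIMAX LEMMA

A *loss process* is a random sequence $\vec\omega_1,\vec\omega_2,\ldots$ in $[0,1]^N$, each term taking finitely many values. Associate with it the martingales

$$\vec G_t=\sum_{s\le t}\big(\mathrm E[\vec\omega_s\mid\vec\omega_1,\ldots,\vec\omega_{s-1}]-\vec\omega_s\big),\qquad \bar G_t=\vec p\cdot\vec G_t,\qquad \vec X_t=\vec G_t-\bar G_t\vec1.$$

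Given the past, the increments of $G_{t,n}$ and $\bar G_t$ lie in intervals of length 1. Those of $X_{t,n}$ lie in intervals of length 2, and are at most 2 in absolute value.

Call $\Psi:\mathbb R^N\to\mathbb R$ *admissible* if it is non-decreasing in each coordinate and $\Psi(\vec x+c\vec1)=\Psi(\vec x)+c$ for all real $c$. The next lemma adapts the minimax arguments of Abernethy et al. (2009) and Foster et al. (2015).

**Lemma 7.** *Let $\mathcal T$ be $\{T\}$ or $\{1,2,\ldots\}$, and let $\Psi_t$ be admissible for $t\in\mathcal T$. Suppose that $\mathrm E\Psi_\tau(\vec X_\tau)\le0$ for every loss process and every bounded stopping time $\tau$ with values in $\mathcal T$. Then some strategy guarantees $\Psi_t(\vec R_t)\le0$ for all $t\in\mathcal T$.*

*Proof.* Since $\mathrm E\bar G_\tau=0$, the hypothesis also holds with $\vec G$ in place of $\vec X$. For $0\le t\le\sup\mathcal T$, put

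$$V_t(\vec r)=\sup\mathrm E\Psi_\tau(\vec r+\vec G_\tau).$$

The supremum is over loss processes whose first $t$ terms vanish and bounded stopping times $\tau\ge t$ with values in $\mathcal T$. We have $V_t(\vec0)\le0$, so $V_t$ is finite and admissible. Also $V_t\ge\Psi_t$ for $t\in\mathcal T$.

Let $\vec\omega$ be a random loss vector with finitely many values and mean $\vec\mu$. Using it at step $t$, and continuing almost optimally after each of its values, shows that

$$V_{t-1}(\vec r)\ge\mathrm EV_t(\vec r+\vec\mu-\vec\omega)\ge\min_n\mu_n+\mathrm EV_t(\vec r-\vec\omega).$$

By von Neumann's minimax theorem, for every finite set of loss vectors there is a $\vec\gamma\in\Delta_N$ with

$$\vec\gamma\cdot\vec\omega+V_t(\vec r-\vec\omega)\le V_{t-1}(\vec r)$$

for all $\vec\omega$ in the set. Since $\Delta_N$ is compact, one $\vec\gamma$ works for all loss vectors. Learner plays this $\vec\gamma$ with $\vec r=\vec R_{t-1}$. The left-hand side is then $V_t(\vec R_t)$, so $V_t(\vec R_t)\le V_0(\vec0)\le0$. □

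### 4.3 MARTINGALE INEQUALITIES

For vectors with $\vec p\cdot\vec x=0$, put

$$D(\vec x)=\sum_np_n(-x_n)_+=\sum_np_n(x_n)_+.$$

The next two proofs bound the expected large deviations of $\vec X$ by a multiple of $\mathrm ED$. A bound by a constant would produce an additive term.

**Lemma 8.** *For every loss process and every $b\in[0,1]$, the vector $\vec x=\vec X_T/\sqrt T$ satisfies*

$$\mathrm E\sup_{0<\epsilon\le1}\big(Q_\epsilon(\vec x)-F(\epsilon,b)-20(1-\epsilon)\big)\le b.$$

*Proof.* Write $D=D(\vec x)$. Let $\tau_n$ be the first time at which $|X_{t,n}|\ge\sqrt T$. Doob's inequality gives

$$\mu:=\sum_np_n\mathrm P(\tau_n\le T)\le\sum_np_n\mathrm E|x_n|=2\,\mathrm ED.$$

Let $W_t=\max_{0\le s\le t}(\bar G_s-\bar G_t)$, and put

$$y_n=\frac{X_{T,n}-X_{\tau_n\wedge T,n}}{\sqrt T},\qquad g_n=\frac{2(G_{T,n}-G_{\tau_n\wedge T,n})}{\sqrt T},\qquad w=\frac{2W_T}{\sqrt T}.$$

Then $|x_n-y_n|\le3$ and $y_n\le(g_n+w)/2$.

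*Expectations.* Apply (4) conditionally at time $\tau_n$. It shows that each of the vectors $\vec v=\vec y,\,-\vec y,\,\vec g$ satisfies $\sum_np_n\mathrm P(v_n>s)\le\mu e^{-s^2/2}$ for $s\ge0$. Define

$$f(v)=\int_0^{(v-2)_+}e^{s^2/2}ds,\qquad I(\vec v)=\sum_np_nf(v_n).$$

For each of the three vectors,

$$\mathrm EI(\vec v)\le\mu\int_0^\infty e^{s^2/2-(s+2)^2/2}ds=\frac{\mu}{2e^2}\le\frac{\mathrm ED}5. \qquad (14)$$

Since $W_t=(W_{t-1}-\bar G_t+\bar G_{t-1})_+$ and $\cosh(z_+)\le\cosh z$, Hoeffding's lemma gives $\mathrm E\cosh(\eta W_T)\le e^{\eta^2T/8}$. Hence $\mathrm P(w>s)\le2e^{-s^2/2}$. Put $J=(w-\sqrt{2\ln(1/b)}-2)_+$, with $J=0$ if $b=0$. Then

$$\mathrm EJ\le2b\int_2^\infty e^{-s^2/2}ds\le b. \qquad (15)$$

*Quantiles with $\epsilon<1/2$.* If $Q_\epsilon(\vec v)=\sqrt{2\ln(1/\epsilon)}+2+d$ with $d>0$, then $I(\vec v)\ge\epsilon f(Q_\epsilon(\vec v))\ge d$. So always

$$Q_\epsilon(\vec v)\le\sqrt{2\ln(1/\epsilon)}+2+I(\vec v).$$

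Use this for $\vec y$ when $\epsilon\ge b$, and for $\vec g$ when $\epsilon<b$. In both cases,

$$Q_\epsilon(\vec x)\le F(\epsilon,b)+5+I(\vec y)+I(\vec g)+J.$$

Also $(-x_n)_+\le5+f(-y_n)$, so $D\le5+I(-\vec y)$. Adding the last two bounds gives

$$Q_\epsilon(\vec x)\le F(\epsilon,b)+20(1-\epsilon)+I(\vec y)+I(\vec g)+I(-\vec y)+J-D.$$

*Quantiles with $\epsilon\ge1/2$.* Let $q=Q_\epsilon(\vec x)$. The actions with $x_n<q$ have total weight at most $1-\epsilon$. They contribute at most $P=5(1-\epsilon)+I(-\vec y)$ to $\sum_np_n(-x_n)_+$. If $q<0$, then $D\le P-q$. If $q\ge0$, then $D\le P$ and $q\le2D$. Either way,

$$Q_\epsilon(\vec x)\le3P-D=15(1-\epsilon)+3I(-\vec y)-D.$$

The supremum in the lemma is thus at most $I(\vec y)+I(\vec g)+3I(-\vec y)+J-D$. By (14) and (15), its expectation is at most $b$. □

Let $\mathcal U_\epsilon=\{\vec u\in\Delta_N:u_n\le p_n/\epsilon\text{ for all }n\}$ and $A_\epsilon(\vec x)=\max_{\vec u\in\mathcal U_\epsilon}\vec u\cdot\vec x$. The function $A_\epsilon$ is subadditive. When $\vec p\cdot\vec x=0$,

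$$Q_\epsilon(\vec x)\le A_\epsilon(\vec x)\le D(\vec x)/\epsilon,\qquad D(\vec x)\le A_{1/2}(\vec x). \qquad (16)$$

For the last inequality take $u_n=p_n(1+\mathbf 1_{\{x_n>0\}}-\pi)$, where $\pi$ is the total weight of the actions with $x_n>0$.

**Lemma 9.** *For every triple $(\epsilon,\kappa,\zeta)$ with $\epsilon\in(0,1)$ and $\kappa,\zeta>0$, there is a $C\ge0$, depending only on the triple, such that*

$$\mathrm E\big(A_\epsilon(\vec X_\tau)-(1+\kappa)(1-\epsilon)\Lambda_\tau-C\sqrt\tau\big)_+\le\zeta\,\mathrm ED(\vec X_\tau)$$

*for every loss process and every bounded stopping time $\tau\ge1$.*

*Proof.* Put $t_j=(1+\kappa)^j$. For $j\ge1$, let $\tau_j$ be the first $t\le\tau$ with $D(\vec X_t)\ge\sqrt{t_j}$, or $\infty$ if there is none. Since $D(\vec X_t)$ is a non-negative submartingale,

$$\mathrm P(\tau_j<\infty)\le\mathrm ED(\vec X_\tau)/\sqrt{t_j}. \qquad (17)$$

Its jumps are at most 2, so (16) gives $A_\epsilon(\vec X_{\tau_j\wedge\tau})\le3\sqrt{t_j}/\epsilon$.

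After $\tau_j$ we turn a regret bound into a tail bound, as in Rakhlin and Sridharan (2017). Run projected gradient ascent on $\mathcal U_\epsilon$ from the point $\vec p$, in the norm $(\sum_nu_n^2/p_n)^{1/2}$, with gain vectors $\vec X_t-\vec X_{t-1}$. All points of $\mathcal U_\epsilon$ are within $\epsilon^{-1/2}$ of $\vec p$, and the gain vectors have dual norm at most 2. With step size $\eta$, the regret after $s$ steps is therefore at most $1/(2\epsilon\eta)+2\eta s$ (Zinkevich, 2003). Choose $\eta$ to make this at most $2\sqrt{t_j/\epsilon}$ for all $s\le t_j$.

Let $\vec u_t$ be the iterates, and put

$$M_j=\max_{\tau_j\le t\le t_j}\ \sum_{s=\tau_j+1}^t\vec u_s\cdot(\vec X_s-\vec X_{s-1}),$$

with $M_j=0$ if $\tau_j>t_j$. By subadditivity,

$$A_\epsilon(\vec X_\tau)\le5\sqrt{t_j}/\epsilon+M_j\qquad\text{when }\tau\le t_j. \qquad (18)$$

The summands equal $(\vec u_s-\vec p)\cdot(\vec G_s-\vec G_{s-1})$. They are martingale differences. Their conditional range is at most $2(1-\epsilon)$, because $\sum_n(u_n-p_n)_+\le1-\epsilon$ on $\mathcal U_\epsilon$.

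Let $s_j=\sqrt{2(1+\kappa)\ln j}+c$ with $c>0$. By (17) and by (4), applied conditionally at $\tau_j$,

$$\sum_{j\ge1}\mathrm E\big(M_j-(1-\epsilon)s_j\sqrt{t_j}\big)_+\le\mathrm ED(\vec X_\tau)\sum_{j\ge1}j^{-1-\kappa}\int_c^\infty e^{-s^2/2}ds.$$

For large $c$ this is at most $\zeta\,\mathrm ED(\vec X_\tau)$.

Finally, if $t_{j-1}\le t<t_j$, then $t_j\le(1+\kappa)t$ and $\ln j\le\ln\ln(t+2)+O_\kappa(1)$. Hence, for a suitable $C$,

$$5\sqrt{t_j}/\epsilon+(1-\epsilon)s_j\sqrt{t_j}\le(1+\kappa)(1-\epsilon)\Lambda_t+C\sqrt t.$$

Apply (18) with the $j$ for which $t_{j-1}\le\tau<t_j$. □

The last lemma is the estimate behind Theorem 3(b).

**Lemma 10.** *Let $\alpha,\beta\ge0$, $\theta\in(0,1)$, and $v=\theta\beta+\alpha\sqrt{\theta(1-\theta)}>0$. Let $\sigma_1,\ldots,\sigma_M$ be fair signs and $\xi_1,\ldots,\xi_M$ be Bernoulli$(\theta)$ variables, all independent. Put $Z_t=\sum_{s\le t}\sigma_s\xi_s$ and*

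$$\mathcal E=\Big\{Z_M\ge(v-4)\sqrt M,\ \ \min_{t\le M}Z_t>-2\sqrt M/v\Big\}.$$

*For all large $M$ there is a set $\Sigma$ of sign sequences such that*

$$\mathrm P(\Sigma)\ge\tfrac12e^{7-(\beta+4)^2/2}\qquad\text{and}\qquad \mathrm P(\mathcal E\mid\sigma)\ge e^{-(\alpha+4)^2/2}\ \text{ for all }\sigma\in\Sigma.$$

*Proof.* Define a new measure $\tilde{\mathrm P}$ under which the pairs $(\sigma_t,\xi_t)$ are independent, with

$$\tilde{\mathrm E}\sigma_t=\beta/\sqrt M,\qquad \tilde{\mathrm P}(\xi_t=1\mid\sigma_t)=\theta+\sigma_t\alpha\sqrt{\theta(1-\theta)/M}.$$

The increments of $Z$ then have mean $v/\sqrt M$. The log-likelihood ratios for $\sigma$, and for $\xi$ given $\sigma$, are

$$\ell_1=\sum_t\ln\Big(1+\frac{\beta\sigma_t}{\sqrt M}\Big),\qquad \ell_2=\sum_t\ln\Big(1+\frac{\alpha\sigma_t(\xi_t-\theta)}{\sqrt{M\theta(1-\theta)}}\Big).$$

Expanding the logarithms to second order shows that their means under $\tilde{\mathrm P}$ tend to $\beta^2/2$ and $\alpha^2/2$, and their variances to $\beta^2$ and $\alpha^2$. By Chebyshev's inequality, for large $M$ each of the events

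$$\ell_1>\frac{\beta^2}2+4\beta+1,\qquad \ell_2>\frac{\alpha^2}2+4\alpha+1,\qquad Z_M<(v-4)\sqrt M$$

has $\tilde{\mathrm P}$-probability at most $1/16$. By Hoeffding's lemma, $\exp(-2vZ_t/\sqrt M)$ is a $\tilde{\mathrm P}$-supermartingale. So the event $\min_tZ_t\le-2\sqrt M/v$ has probability at most $e^{-4}<1/16$.

Let $\mathcal E'\subseteq\mathcal E$ be the event that none of these four occurs, and let $\Sigma=\{\sigma:\tilde{\mathrm P}(\mathcal E'\mid\sigma)\ge1/2\}$. Since $\tilde{\mathrm P}(\mathcal E')\ge3/4$, we have $\tilde{\mathrm P}(\Sigma)\ge1/2$.

On $\Sigma$ we have $\ell_1\le(\beta+4)^2/2-7$, which gives the bound on $\mathrm P(\Sigma)$. On $\mathcal E'$ we have $\ell_2\le(\alpha+4)^2/2-7$, which gives $\mathrm P(\mathcal E\mid\sigma)\ge\frac12e^{7-(\alpha+4)^2/2}$ for $\sigma\in\Sigma$. □
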